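# PAC Top-k Identification under SST when the Noise Changes between Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of an approximate top-$k$ set among $n$ items from noisy pairwise comparisons made in $r$ rounds. Agarwal, Khanna and Patil (2022) showed that under strong stochastic transitivity (SST), three rounds achieve the nearly optimal query complexity $\tilde O(nk)$. Their model uses the same preference matrix in every round. We show that this assumption cannot be dropped, and we determine the cost of dropping it.

Suppose the ranking is fixed, each round has its own SST matrix, and the output must be $\epsilon$-optimal for at least one of these matrices with probability $1-\delta$. For every $r$, $k\le n/2$, $\epsilon\le 1/4$ and $\delta\le 1/20$, the worst-case query complexity is
$$\tilde\Theta\Big(\frac{n\log(1/\delta)}{\epsilon^2}\Big[\,k+n^{1/(2^r-1)}+\min\{n,\log(1/\delta)\}^{1/r}\Big]\Big),$$
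where only powers of $\log n$ are hidden. The lower bound holds even if the matrices are fixed in advance and comparisons only become *more* accurate over time. Thus three rounds need $\Omega(n^{8/7})$ comparisons for $k=1$, and the cost can be superlinear in $\log(1/\delta)$. We also show that with an unchanging matrix, three rounds achieve $\tilde O(nk\epsilon^{-2}\log(1/\delta))$ however small $\delta$ is.

## 1 INTRODUCTION

In crowdsourcing and recommendation, feedback is often slow, so comparisons are requested in a few large batches. Agarwal, Khanna and Patil (2022), henceforth AKP, studied top-$k$ identification in this setting under SST. For fixed accuracy and inverse-polynomial error probability, they found that two rounds cost $\tilde\Theta(n^{4/3}+nk)$ comparisons and three rounds cost $\tilde\Theta(nk)$. Further rounds save only logarithmic factors.

Batches separated by long delays need not be answered under the same conditions. Raters may be replaced or gain experience. Even if everyone agrees on the ranking, the ability to distinguish a given pair may change. We study the effect of such changes.

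Let $\succ$ be an unknown strict order on $[n]$. A preference matrix $P$ gives the probability $P_{ij}=1-P_{ji}$ that $i$ beats $j$, and $\Delta_{ij}=P_{ij}-1/2$ is the *margin*. The matrix satisfies SST if $\Delta_{ij}\ge0$ for $i\succ j$, and $\Delta_{hj}\ge\max\{\Delta_{hi},\Delta_{ij}\}$ for $h\succ i\succ j$. Equivalently,
$$\Delta_{i'j'}\ge\Delta_{ij}\qquad\text{whenever } i'\succeq i \text{ and } j'\preceq j. \tag{1}$$
As in AKP, a set $S$ of $k$ items is *$(\epsilon,k)$-optimal* for $P$ if $\Delta_{ji}<\epsilon$ for all $i\in S$ and $j\notin S$.

**Definition 1 (Round-wise SST).** An instance is a sequence $P^1,\dots,P^r$ of matrices satisfying SST for the same order. Comparisons in round $t$ are answered independently according to $P^t$. The instance is *stationary* if all the matrices are equal. It is *sharpening* if $\Delta^1_{ij}\le\dots\le\Delta^r_{ij}$ for all $i\succ j$. A set is *valid* if it is $(\epsilon,k)$-optimal for at least one $P^t$. An algorithm is *$(\epsilon,\delta)$-PAC* on a class of instances if, on each of them, it returns a valid set with probability at least $1-\delta$.

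On stationary instances this is AKP's problem. On sharpening instances, a set is valid exactly when it is optimal for $P^1$. The task is then AKP's task for $P^1$, with later answers that are at least as likely to be correct. This leads to our question:

*Do three rounds still suffice when the noise changes between rounds? If not, what is the tradeoff between rounds, comparisons and confidence?*

Algorithms may be randomized, and query complexity means the worst-case number of comparisons. Throughout, $n\ge100$, $1\le k\le n/2$, $0<\epsilon\le1/4$ and $0<\delta\le1/20$. Logarithms are natural. In our bounds, a tilde hides powers of $\log n$ but never of $\log(1/\delta)$.

**Table 1: Overview of Results.** Each entry is the query complexity divided by $\epsilon^{-2}\log(1/\delta)$, tight up to powers of $\log n$. The last two columns follow from Theorems 1 and 2.

| Rounds | Stationary | Round-wise, $\delta=1/\mathrm{poly}(n)$ | Round-wise, $\delta\le e^{-n}$ |
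|---|---|---|---|
| 2 | $nk+n^{4/3}$ for $\delta=1/\mathrm{poly}(n)$ [AKP] | $nk+n^{4/3}$ | $nk+n^{3/2}$ |
| 3 | $nk$ [AKP; Theorems 1 and 3 for all $\delta$] | $nk+n^{8/7}$ | $nk+n^{4/3}$ |
| $r\ge3$ | $nk$ | $nk+n^{1+1/(2^r-1)}$ | $nk+n^{1+1/r}$ |

### 1.1 Summary of Key Contributions (Table 1)

1. **Lower Bound.** On sharpening instances, no constant number of rounds achieves near-linear cost for $k=1$. Near-linear cost needs $\Omega(\log\log n)$ rounds at constant confidence, and $\Omega(\log n/\log\log n)$ rounds when $\delta\le e^{-n}$.

2. **$r$-Round Algorithm.** One algorithm matches the lower bound, up to powers of $\log n$, on all round-wise SST instances. In particular, AKP's two-round bound survives changing noise. Their three-round bound survives when $k\ge n^{1/7}$, and fails when $k$ is polynomially smaller.

3. **3-Round Algorithm for Stationary Instances.** We reduce the dependence on $\log(1/\delta)$ in AKP's three-round bound from quadratic to linear, at the price of factors of $\log n$. Hence, for $r\ge3$, both new terms of the lower bound are caused by the change in noise.

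### 1.2 Overview of Challenges and Key Ideas

**Lower bound at constant confidence.** AKP's three-round algorithm first finds *anchors* that few items beat by a noticeable margin. It then compares these anchors with all items. If the second round is more discerning, many items may now beat the anchors. The algorithm cannot restore the earlier noise, because it does not know which entries changed.

Our hard instance has random nested sets $[n]\supseteq V_1\supseteq\dots\supseteq V_r$. Round $t$ distinguishes $V_t$ from the remaining items and shows ties within $V_t$, except that one hidden item beats everyone. The sizes are chosen so that few comparisons in round $t$ pair the hidden item with another member of $V_t$.

**Lower bound at high confidence.** Here the hidden best item beats only a few items more often than its peers do. To trust a candidate, an algorithm must compare it heavily against almost everyone. In each round, we reveal the most heavily compared candidates to be near the bottom of the ranking. The algorithm can therefore concentrate its effort only gradually.

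This strategy reacts to the queries, but it names few items. When $\delta$ is small, a union bound over its possible choices converts it into a bound for instances fixed in advance.

**The $r$-round algorithm.** We carry only two kinds of information between rounds. One is a set known to contain the true top $k$. The other is a collection of *safe* items, which can be returned once a known set of fewer than $k$ items is included. Anything ranked above a safe item is safe. Consequently, a later round in which many items beat all our safe anchors already gives a solution.

Each round either shrinks the set containing the top $k$ or finds many apparently safe anchors. At high confidence, we cannot afford to make all the estimates accurate. We allow some anchors to be faulty and reduce their number geometrically. Shrinking produces the exponent $1/(2^r-1)$, and removing faulty anchors produces the exponent $1/r$.

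**The stationary algorithm.** With an unchanging matrix, the first round can estimate how many items will beat each anchor in the second. This makes both kinds of repetition unnecessary.

### 1.3 Related Work

Selection from noisy comparisons goes back to Feige et al. (1994). Braverman et al. (2016, 2019) and Cohen-Addad et al. (2020) study limited rounds when margins are bounded away from zero. Under SST, Falahatgar et al. (2017) find an approximate maximum with linearly many sequential comparisons. Ren et al. (2020) treat top-$k$ selection under SST together with the stochastic triangle inequality (STI). Goldberger and Rudi (2026) give a recent treatment of fixed-confidence top-$k$ identification.

AKP is the closest work. We use their ideas of random anchors, of collecting the items that beat an anchor by a fixed margin, and of returning anchors when few items beat them. Increasing the repetitions as candidates become fewer follows Agarwal et al. (2017). Anchor sets at several scales, with different repetition counts, appear in Braverman et al. (2019).

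The $\log\log n$ round barrier originates in Valiant's (1975) study of deterministic parallel maximum finding. Gopi et al. (2020) prove a randomized $r$-round lower bound of $\Omega(n^{1+1/(2^r-1)}/3^r)$ for *adversarial comparators*; see also Trevisan (2023). Such comparators may answer close pairs incorrectly and cyclically, so that bound does not apply here. Our Lemma 3 adapts their idea of random layers to comparisons that respect one ranking and satisfy SST and STI in every round. We know of no earlier counterpart to the term $\min\{n,\log(1/\delta)\}^{1/r}$.

Helpful changes to random data are the subject of semi-random models (Blum and Spencer, 1995). Moitra et al. (2016) show that such changes can move an information-theoretic threshold in community detection. In ranking, Yang et al. (2024) let an adversary add edges to a passive comparison graph. Work on drifting orders, such as Alpay and Sarioglu (2026), lets the ranking itself move. In our model the ranking is fixed and the algorithm chooses the pairs.

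## 2 LOWER BOUND FOR CHANGING NOISE

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $r\ge1$, any $r$-round algorithm that is $(\epsilon,\delta)$-PAC on sharpening instances has query complexity at least*
$$c\,\frac{n\log(1/\delta)}{\epsilon^2}\left(k+n^{1/(2^r-1)}+\min\Big\{n,\frac{\log(1/\delta)}{\log n}\Big\}^{1/r}\right).$$
*The first term is necessary already on stationary instances.*

The proof is in Appendix B. The first term comes from a small modification of AKP's instance, whose original analysis requires $\delta=O(k/n)$. The other two terms are our main lower bounds. The second holds even if every matrix satisfies STI and the true top $k$ beat all other items by margin $\epsilon$ in every round. It therefore applies to exact identification with a known gap as well.

## 3 AN $r$-ROUND ALGORITHM FOR $(\epsilon,\delta)$-PAC TOP-$k$ IDENTIFICATION

**Theorem 2.** *For every $r\ge1$, there is an algorithm that uses at most $r$ rounds, is $(\epsilon,\delta)$-PAC on all round-wise SST instances, and has query complexity*
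$$O\left(\min\{r,\log n\}\,\frac{n\log n\log(n/\delta)}{\epsilon^2}\Big(k+n^{1/(2^r-1)}+\min\{n,\log(n/\delta)\}^{1/r}\Big)\right).$$

The proof is in Appendix C. Put $\eta=\epsilon/7$ and $\ell=\lceil\log(n^2/\delta)\rceil$. Sampling a set *at rate $p$* means keeping each element independently with probability $p$.

### 3.1 One-Round Subroutines

Write $\mathrm{Pad}(U,Y)$ for $U$ extended to size $k$ by arbitrary members of $Y$.

**Probe$(A,V,f)$.** The inputs are anchors $A$, opponents $V$ and an integer $f\ge1$. For each ordered pair $(v,a)\in V\times A$ with $v\ne a$, make $\lceil\eta^{-2}(2\log n+\ell/f)\rceil$ fresh comparisons. Let $\hat\Delta_{va}$ be the empirical margin, with $\hat\Delta_{aa}=0$. Return
$$\begin{aligned}
A^+&=\{a\in A:\ \hat\Delta_{va}\ge4\eta\text{ for fewer than }k\text{ items }v\in V\},\\
U&=\{v\in V:\ \hat\Delta_{va}\ge6\eta\text{ for at least }f\text{ anchors }a\in A^+\},\\
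Z&=\{v\in V:\ \hat\Delta_{va}<2\eta\text{ for fewer than }|A^+|+f\text{ anchors }a\in A\}.
\end{aligned}$$
The number of comparisons is
$$O\big(\epsilon^{-2}|A||V|(\log n+\ell/f)\big).\tag{2}$$

**Finish$(V)$.** Run Probe$(V,V,1)$ and draw an arc $v\to a$ whenever $\hat\Delta_{va}\ge4\eta$. Return the first $k$ items of a topological order.

**Certify$(C,V,U,s,f)$.** Let $(C^+,U',Z)$ be the result of Probe$(C,V,f)$. If $|C^+|+2f-2<s$, stop the whole algorithm and output $\mathrm{Pad}(U,Z)$. Otherwise return $(C',U')$, where $C'$ consists of any $s-2f+2$ members of $C^+$.

### 3.2 The Algorithm

If $r>\lceil\log_2n\rceil$, first replace $r$ by $\lceil\log_2n\rceil$.

**Algorithm 1** (An $r$-round algorithm for round-wise SST)

1. Set $d=10\max\{k,\ n^{1/(2^r-1)},\ \min\{n,\ell\}^{1/r}\}$, $B=nd$, $V=[n]$ and $t=1$.

2. If $|V|^2\le10^6B$, output Finish$(V)$.

3. **Shrinking, round $t$.** Let $m=|V|$, $\rho=m^2/B$ and $\mu_j=m/2^j$. Let $J$ be the least index with $\mu_J\le\rho$. In parallel for $j=0,\dots,J$, set
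$$p_j=\min\{1,30\ell/\mu_j\},\qquad h_j=p_j\mu_j,\qquad f_j=\lceil p_j\rho/20\rceil,$$
sample $A_j$ from $V$ at rate $p_j$, and compute $(A_j^+,U_j,Z_j)=\mathrm{Probe}(A_j,V,f_j)$.

4. If $|A_j^+|<h_j/2$ for every $j$, set $V\leftarrow Z_J$ and $t\leftarrow t+1$, and go to Step 2.

5. Otherwise take the least $j$ with $|A_j^+|\ge h_j/2$. Set $V'=Z_{j-1}$, where $Z_{-1}=V$. If $|V'|^2\le10^6B$, output Finish$(V')$.

6. Set $U=U_j$. For $t<u\le r$, define
$$\phi_u=\lceil\min\{\mu_j,\ell\}/d^u\rceil,\qquad s_u=k+4\sum_{w=u}^r(\phi_w-1).$$
   - (a) If $k\le h_j/5$, let $C$ be any $s_{t+1}+2f_j-2$ members of $A_j^+$.
   - (b) Otherwise, sample $C$ from $V$ at rate $40k/\mu_j$.

7. **Certification, rounds $u=t+1,\dots,r$.** Set $(C,U)\leftarrow\mathrm{Certify}(C,V',U,s_u,\phi_u)$.

8. Output $\mathrm{Pad}(U,C)$.

Both of our algorithms stop with an arbitrary answer if an instruction is impossible or would exceed the stated query bound. The proofs show that this happens only on the failure event.

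## 4 A 3-ROUND ALGORITHM FOR STATIONARY INSTANCES

**Theorem 3.** *There is an algorithm that uses at most three rounds, is $(\epsilon,\delta)$-PAC on stationary instances, and has query complexity $O(\epsilon^{-2}nk\log^2n\log(n/\delta))$.*

**Algorithm 2** (A 3-round algorithm for stationary SST)

1. If $k>n/256$, output Finish$([n])$. Otherwise put $\sigma=\sqrt{nk}$. Let $H$ be the largest number of the form $2^ik$ that is at most $\min\{k\ell,\sigma/4\}$. Let $w=\lceil nk\ell\log n/(\sigma H)\rceil$.

2. **Round 1.** Sample $D$ from $[n]$ at rate $q=\min\{1,16k\ell/\sigma\}$. Give each $a\in D$ a total of $w$ independent tests. A test draws a uniform $v\in[n]$, compares it with $a$ exactly $\lceil2\eta^{-2}\log n\rceil$ times, and records a *loss* if $\hat\Delta_{va}\ge\eta/2$. Drawing $v=a$ is not a loss. Let $A_h$ be the $h$ members of $D$ with the fewest losses, breaking ties by label.

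3. **Round 2.** In parallel for $h=4k,8k,\dots,H$, compute $(A_h^+,U_h,Z_h)=\mathrm{Probe}(A_h,[n],\lceil h/(20k)\rceil)$.

4. **Round 3.** If $|A_h^+|<h/2$ for every $h$, output Finish$(Z_H)$. Otherwise take the least $h$ with $|A_h^+|\ge h/2$. If $h=4k$, output $\mathrm{Pad}(U_h,A_h^+)$. If $h>4k$, compute $(C,U)=\mathrm{Certify}(A_h^+,Z_{h/2},U_h,k,1)$ and output $\mathrm{Pad}(U,C)$.

The proof is in Appendix D. The three theorems give the following separation.

**Corollary 1.** *Let $k=1$, let $n$ be sufficiently large, and allow $\epsilon^{-2}n\log^4n\log(1/\delta)$ comparisons. Three rounds suffice on stationary instances. On sharpening instances, and on round-wise SST instances, the least sufficient number of rounds is $\Theta(\log\log n)$ if $\delta\ge1/n$, and $\Theta(\log n/\log\log n)$ if $\delta\le e^{-n}$.*

*Proof.* The first claim follows from Theorem 3. Theorem 1 forces $n^{1/(2^r-1)}=O(\log^4n)$. When $\delta\le e^{-n}$, it also forces $(n/\log n)^{1/r}=O(\log^4n)$. For the upper bounds, apply Theorem 2 with $r=\lceil\log_2\log n\rceil+1$ and $r=\lceil\log n/\log\log n\rceil$, respectively. ∎

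## 5 CONCLUSION

For small $k$, the three-round guarantee under SST depends on the noise staying the same between rounds. Without that assumption, we determined the query complexity up to powers of $\log n$, for every number of rounds and arbitrarily small error probability. Noise that only decreases is, up to these factors, as costly as any sequence of SST matrices with a common order.

Two questions remain. Can the logarithmic gap be closed? And what is the complexity if a helpful adversary may raise individual margins without preserving SST within a round? Theorem 1 applies to that model, but the proof of Theorem 2 does not.

# Supplementary Material

## A Concentration Inequalities

We use two standard inequalities.

**Chernoff bounds.** Let $X$ be a sum of independent indicators. If $\mathbb EX\le M$, then $\Pr(X>2M)\le e^{-M/3}$. If $\mathbb EX\ge M$ and $0<\beta<1$, then $\Pr(X\le(1-\beta)M)\le e^{-\beta^2M/2}$.

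**Hoeffding's inequality.** The average of $N$ independent indicators exceeds its mean by at least $\gamma>0$ with probability at most $e^{-2N\gamma^2}$. The same bound holds for the lower tail.

## B Proof of Theorem 1

Let $Q$ be the query complexity of an $r$-round algorithm that is $(\epsilon,\delta)$-PAC on sharpening instances.

The *block matrix* of an ordered partition has margin $\epsilon$ from an earlier block to a later one, and margin $0$ within blocks. It satisfies SST for any order refining the partition. It also satisfies STI, that is, $\Delta_{hj}\le\Delta_{hi}+\Delta_{ij}$ for $h\succ i\succ j$. By (1), SST is preserved if we raise to $\epsilon$ the margins of the best item against a final segment of the order.

Exact ties are only a convenience. Replacing each zero margin between ordered distinct items by a small $\gamma>0$ preserves SST, sharpening and the valid sets. Since $Q$ is finite, a guarantee for all such $\gamma$ passes to the limit $\gamma=0$.

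We begin with a standard change of measure (see Kaufmann et al., 2016).

**Lemma 1.** *Let $(I^0,I^1)$ be a random pair of instances that differ only in margins equal to $0$ in $I^0$ and $\pm\epsilon$ in $I^1$. Suppose an algorithm is $(\epsilon,\delta)$-PAC on every possible $I^1$. Suppose also that, when run on $I^0$, its output is invalid for $I^1$ with probability at least $0.3$. Then its expected number of comparisons at differing entries, when run on $I^0$, is at least $\log(1/\delta)/(45\epsilon^2)$.*

*Proof.* Let $W$ be this expectation. Compare the joint laws of the pair and the execution when the answers come from $I^0$ and from $I^1$. Each comparison at a differing entry contributes $-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$ to their relative entropy. Apply the chain rule, and then data processing to the event that the output is invalid for $I^1$. This gives
$$3\epsilon^2W\ge0.3\log(1/\delta)-\log2\ge\tfrac1{15}\log(1/\delta),$$
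where the last step uses $\delta\le1/20$. ∎

**Lemma 2.** *We have $Q\ge nk\log(1/\delta)/(90\epsilon^2)$, even if correctness is required only on stationary instances.*

*Proof.* Let all margins in $I^0$ be zero. Choose $x$ uniformly, and sample $L$ from $[n]\setminus\{x\}$ at rate $1/k$. In $I^1$, rank $x$ first and $L$ last, and let $x$ beat $L$ by margin $\epsilon$ in every round. All other pairs are tied.

Under $I^0$, the output $S$ is independent of $(x,L)$. It is invalid for $I^1$ if $x\notin S$ and $S\cap L\ne\emptyset$. This has probability
$$(1-k/n)\big(1-(1-1/k)^k\big)\ge\tfrac12(1-1/e)>0.3.$$
Each comparison is at a differing entry with probability $2/(nk)$. Apply Lemma 1. ∎

The next two lemmas concern $k=1$ and hold for any $n\ge3$.

**Lemma 3.** *For $k=1$, we have $Q\ge n(n/2)^{1/(2^r-1)}\log(1/\delta)/(135\epsilon^2)$.*

*Proof.* Put $M=n(n/2)^{1/(2^r-1)}$ and $y_t=M(n/M)^{2^t}$. This sequence decreases from $y_0=n$ to $y_r=2$, and $y_t=y_{t-1}^2/M$. Let $m_t=\lceil y_t\rceil$, so $m_t\le3y_t/2$.

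Starting from $V_0=[n]$, choose $V_t$ uniformly among the subsets of $V_{t-1}$ of size $m_t$. Then choose $x$ uniformly from $V_r$. In round $t$, the instance $I^0$ uses the block matrix of
$$V_t,\quad V_{t-1}\setminus V_t,\quad\dots,\quad V_0\setminus V_1.$$
The instance $I^1$ splits the first block into $\{x\}$ followed by $V_t\setminus\{x\}$. The partitions become finer with $t$, so both instances are sharpening. The only valid answer for $I^1$ is $x$.

Run the algorithm on $I^0$. Given $V_1,\dots,V_r$, the execution is independent of $x$. Since $|V_r|=2$, the output differs from $x$ with probability at least $1/2$.

The differing pairs in round $t$ are $\{x,v\}$ with $v\in V_t\setminus\{x\}$. Given $V_1,\dots,V_{t-1}$, the queries of round $t$ are independent of $(V_t,x)$. By symmetry, each of them is a differing pair with probability at most
$$\frac{2(m_t-1)}{m_{t-1}(m_{t-1}-1)}\le\frac{2m_t}{m_{t-1}^2}\le\frac3M.$$
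The expected number of such comparisons over all rounds is therefore at most $3Q/M$. Apply Lemma 1. ∎

**Lemma 4.** *Let $k=1$, and let $b\ge2$ be an integer with*
$$b^r\le\min\Big\{\frac n8,\ \frac{\log(1/\delta)}{16\log n}\Big\}.$$
*Then $Q\ge bn\log(1/\delta)/(64\epsilon^2)$.*

*Proof.* We first run the algorithm against a procedure that reacts to its queries. We then compare this experiment with fixed instances. All ties in the following choices are broken by label.

**The experiment.** Put $h_t=b^{r+1-t}$. Suppose the algorithm submits $Q_t$ comparisons in round $t$. Among the items outside $L_1\cup\dots\cup L_{t-1}$, let $L_t$ be the $h_t$ items that occur in the most comparisons of this batch. Answer the batch from the block matrix $N^t$ of
$$[n]\setminus(L_1\cup\dots\cup L_t),\quad L_t,\quad\dots,\quad L_1.$$
Every item in the first block occurs in at most $2Q_t/h_t$ comparisons of round $t$.

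Let $a$ be the output, and set $F=L_1\cup\dots\cup L_r\cup\{a\}$. Since $\sum_th_t\le2b^r-2$, we have $|F|\le n/4$. Define $F_t=F\setminus(L_1\cup\dots\cup L_t)$. Then
$$|F_t|\le1+b+\dots+b^{r-t}\le2h_t/b.$$
For $y\notin F$, let $W_y$ be the sum over $t$ of the number of round-$t$ comparisons between $y$ and $F_t$. It follows that
$$\sum_{y\notin F}W_y\le\sum_t\frac{2h_t}{b}\cdot\frac{2Q_t}{h_t}\le\frac{4Q}b.$$
Choose $x\notin F$ minimizing $W_x$. Then $W_x\le W:=8Q/(bn)$.

Call $\theta=(L_1,\dots,L_r,a,x)$ the *record* of the execution. It is determined by the algorithm's coins and the comparison outcomes. It lists at most $2b^r$ items, so there are at most $n^{2b^r}\le\delta^{-1/8}$ records.

**Fixed instances.** Fix a possible record $\theta$, and let $E_\theta$ be the set of executions that produce it. Let $\Pr_0$ be the law of the execution under the fixed matrices $N^1,\dots,N^r$ specified by $\theta$. On $E_\theta$ the experiment uses exactly these matrices. Its probability of producing $\theta$ is therefore $\Pr_0(E_\theta)$.

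Rank $x$ first, followed by the other items outside $F$. Next place $a$, if it belongs to no $L_t$, and then $L_r,\dots,L_1$. Modify every $N^t$ so that $x$ beats all of $F$ by margin $\epsilon$. Since $F$ is a final segment, this gives a sharpening SST instance. Let $\Pr_1$ be the law of the execution under it. The answer $a$ is invalid for this instance, so $\Pr_1(E_\theta)\le\delta$. In round $t$, the two instances differ exactly on the pairs between $x$ and $F_t$.

**Change of measure.** Let $\Lambda=d\Pr_0/d\Pr_1$, and let $K$ count the comparisons at differing entries. Each such comparison contributes a factor $(1\pm2\epsilon)^{-1}$ to $\Lambda$. Under $\Pr_0$, the conditional mean of this factor is $\kappa=(1-4\epsilon^2)^{-1}$. Revealing the outcomes one at a time shows that $\mathbb E_0[\Lambda\kappa^{-K}]=1$.

On $E_\theta$ we have $K=W_x\le W$. Hence $\mathbb E_0[\Lambda\mathbf 1_{E_\theta}]\le\kappa^W$, and Cauchy–Schwarz gives
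$$\Pr\nolimits_0(E_\theta)^2\le\mathbb E_0[\Lambda\mathbf 1_{E_\theta}]\;\mathbb E_0[\Lambda^{-1}\mathbf 1_{E_\theta}]\le\kappa^W\Pr\nolimits_1(E_\theta)\le\kappa^W\delta.$$
The experiment always produces some record. Summing over records yields $1\le\delta^{3/8}\kappa^{W/2}$. Since $\log\kappa\le6\epsilon^2$, we obtain $W\ge\log(1/\delta)/(8\epsilon^2)$, as claimed. ∎

*Proof (of Theorem 1).* Lemma 2 gives the first term.

For the others, take a top-1 instance on $n'=n-k+1>n/2$ items. Add a leading block of $k-1$ items that beat all the original items by margin $\epsilon$ in every round. Every $k$-set contains an original item. A valid set must therefore consist of all the new items and one valid answer to the top-1 instance. Thus Lemmas 3 and 4 apply with $n'$ in place of $n$.

Lemma 3 gives the second term. For the third, take
$$b=\Big\lfloor\min\{n'/8,\ \log(1/\delta)/(16\log n')\}^{1/r}\Big\rfloor.$$
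If $b\ge2$, apply Lemma 4. Otherwise the third term in the parentheses of Theorem 1 is $O(1)$ and is covered by the first. The largest of the three bounds is at least their average. ∎

## C Proof of Theorem 2

Let $T$ be the true top $k$ items. Call $i$ *$(U,t)$-safe* if $\Delta^t_{yi}<\epsilon$ for every $y\notin U$. Each set $U$ in our algorithms is produced by a probe in some round $t$, and *safe for $U$* refers to that round. By (1), the safe items form an initial segment of the order.

**Lemma 5.** *If $U\subseteq T$ and $Y$ consists of at least $k$ items that are $(U,t)$-safe, then $\mathrm{Pad}(U,Y)$ is valid.*

*Proof.* The safe initial segment has at least $k$ items, so it contains $T$ and hence $U$. All output items are therefore safe. Every excluded item lies outside $U$, so the output is optimal for $P^t$. ∎

In a probe during round $t$, call an anchor $a$ *faulty* if $|\hat\Delta_{va}-\Delta^t_{va}|\ge\eta$ for some $v\in V$. Call the probe *sound* if fewer than $f$ anchors are faulty.

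**Lemma 6.** *A probe is sound with probability at least $1-e^{-\ell}$. If it is sound and $T\subseteq V$, then:*

- *(a) $U\subseteq T$, and all but at most $2f-2$ members of $A^+$ are safe for $U$.*
- *(b) $T\subseteq Z$.*
- *(c) For each $v\in Z$, at most $|A^+|+2f-2$ anchors satisfy $\Delta^t_{va}\le\eta$. In particular, at most this many satisfy $a\succeq v$.*

*Proof.* By Hoeffding's inequality, each anchor is faulty with probability at most $2n\cdot n^{-4}e^{-2\ell/f}\le n^{-1}e^{-\ell/f}$. These events are independent. A union bound over the at most $n^f$ sets of $f$ anchors proves the first claim.

Write $\Delta=\Delta^t$, and let $z$ be the worst item of $T$.

(a) A nonfaulty $a\in A^+$ has $\Delta_{za}<5\eta$. Otherwise all $k$ items of $T$ would have empirical margin above $4\eta$ against it. Each $v\in U$ has $\hat\Delta_{va}\ge6\eta$ for some nonfaulty $a\in A^+$. Then $\Delta_{va}>5\eta>\Delta_{za}$, so $v\succ z$. Thus $U\subseteq T\setminus\{z\}$.

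Let $x$ be the best item outside $U$, so $x\in T\subseteq V$. By (1), every unsafe $a\in A^+$ has $\Delta_{xa}\ge7\eta$. It is therefore faulty or has $\hat\Delta_{xa}>6\eta$. At most $f-1$ anchors are faulty. At most $f-1$ members of $A^+$ have $\hat\Delta_{xa}>6\eta$, because $x\notin U$.

(b) If $a\in A\setminus A^+$ is nonfaulty, then at least $k$ items have true margin above $3\eta$ against it. By (1), so does every $v\in T$, and hence $\hat\Delta_{va}>2\eta$. At most $|A^+|+f-1$ anchors remain, so $v\in Z$.

(c) An anchor with $\Delta_{va}\le\eta$ is faulty or has $\hat\Delta_{va}<2\eta$. There are at most $f-1$ of the first kind and at most $|A^+|+f-1$ of the second. ∎

**Lemma 7.** *Suppose $T\subseteq V$ and the probe in question is sound.*

- *(a) Finish$(V)$ returns a valid set.*
- *(b) Suppose $U\subseteq T$, $s\ge k+4(f-1)$, and $C$ contains at least $s$ items safe for $U$. Then Certify$(C,V,U,s,f)$ either outputs a valid set, or returns $(C',U')$ such that $U'\subseteq T$ and $C'$ contains at least $s-4(f-1)$ items safe for $U'$.*

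*Proof.* (a) No anchor is faulty. Every arc follows $\succ$, and every pair in $V$ with margin at least $\epsilon$ is an arc. A topological order therefore exists, and no excluded item of $V$ beats an output item by margin $\epsilon$ or more. If an item outside $V$ did so, then by (1) all of $T$ would too. That output item would have $k$ predecessors, which is impossible.

(b) Suppose $|C^+|+2f-2<s$. By Lemma 6(c), each $v\in Z$ is ranked above at least one of the $s$ safe anchors. Hence all of $Z$ is safe for the old set $U$. Lemma 6(b) gives $|Z|\ge k$, so Lemma 5 applies. In the other case, Lemma 6(a) shows that at most $2f-2$ of the $s-2f+2$ returned items are unsafe for $U'$. ∎

*Proof (of Theorem 2).*

**Good events.** In Step 3 we have $10^6<\rho<m$ and $\mu_j>\rho/2$ for all $j\le J$. There are thus at most $\log_2n$ scales. Moreover,
$$2f_j-2<p_j\rho/10<h_j/5.\tag{3}$$
We require every probe to be sound, and every sample $A_j$ to satisfy:

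- (E1) $|A_j|\le2p_jm$.
- (E2) The best $\lceil\mu_j\rceil$ items of $V$ contain at least $0.7h_j$ anchors.
- (E3) The best $\lfloor\mu_j/10\rfloor$ items of $V$ contain at most $h_j/5$ anchors.

These hold deterministically if $p_j=1$. Otherwise $h_j=30\ell$, and Chernoff's bounds show that each fails with probability at most $e^{-\ell}$, conditionally on the past. Step 6(b) will add two more such events. In total there are at most $4r\log_2n+2\le n^2$ events, so all of them hold with probability at least $1-\delta$. We assume this from now on.

**Shrinking.** By Lemma 6(b) and induction, every set $V$ and $Z_j$ contains $T$. If $|A_j^+|<h_j/2$, then Lemma 6(c) and (3) show that each $v\in Z_j$ has fewer than $0.7h_j$ anchors ranked weakly above it. By (E2),
$$|Z_j|\le\lceil\mu_j\rceil-1<\mu_j.\tag{4}$$
Step 4 therefore reduces the size of $V$ from $m$ to at most $m^2/B$. Since $n/B=1/d$, its size at the start of round $t$ satisfies
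$$m\le B\,d^{-2^{t-1}}.\tag{5}$$
For $t=r$ this gives $m^2\le Bn\,d^{1-2^r}\le B$. Step 3 is thus executed only when $t<r$, and the algorithm uses at most $r$ rounds. Any call to Finish is correct by Lemma 7(a).

**Entering certification.** Suppose Step 6 is reached, and drop the subscript $j$. We have $|V'|\le2\mu$, by (4) if $j>0$ and directly if $j=0$. Also $|V'|>1000\sqrt B\ge1000k$, so $\mu>500k$.

Let $\lambda=\min\{\mu,\ell\}$. Then $\lambda\le h\le30\lambda$. Since $\lambda\le\min\{n,\ell\}\le d^r$, we have $\phi_r=1$ and $s_r=k$. Summing a geometric series, and using $d\ge10$, gives
$$s_u\le k+8\lambda/d^u\le k+8\phi_u,\qquad s_{t+1}\le k+h/10.\tag{6}$$

We claim that $C$ contains at least $s_{t+1}$ items safe for $U$.

*Case (a).* By (3) and (6),
$$s_{t+1}+2f-2\le h/5+h/10+h/5\le|A^+|.$$
So $C$ exists, and Lemma 6(a) proves the claim.

*Case (b).* Here $h<5k<\mu$, so $h=30\ell$ and $k>6\ell$. By Lemma 6(a) and (3), more than $0.3h$ anchors are safe. By (E3), one of them lies outside the best $\lfloor\mu/10\rfloor$ items of $V$. Hence $V$ contains more than $\mu/10$ safe items, and $C$ contains more than $4k$ in expectation. Our two additional events are that $C$ contains at least $2k$ safe items and that $|C|\le80km/\mu$. Each fails with probability at most $e^{-k/2}\le e^{-\ell}$. By (6), $s_{t+1}<2k$, which proves the claim.

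**Certification.** Apply Lemma 7(b) in rounds $t+1,\dots,r$. Either the algorithm stops with a valid set, or round $u$ begins with $U\subseteq T$ and at least $s_u$ safe items in $C$. Since $\phi_r=1$ and $s_r=k$, a set $C$ returned by the last round consists of $k$ safe items. Step 8 is then correct by Lemma 5.

**Query complexity.** We use (2) and omit the factor $O(\epsilon^{-2})$. A call to Finish costs $O(B\ell)$.

In a shrinking round, (E1) gives $|A_j||V|\le2p_j\rho B$. Scale $j$ therefore costs at most
$$2p_j\rho B(\log n+\ell/f_j)\le60(\rho/\mu_j)B\ell\log n+40B\ell.$$
Since $\sum_j\rho/\mu_j\le4$, the round costs $O(B\ell\log n)$.

In certification round $u$, we have $|C||V'|=O(B\phi_u)$, as the following three cases show.

- If $u=t+1$ and Step 6(b) was used, then $|C||V'|\le160km=O(B)$.
- If $u=t+1$ and Step 6(a) was used, then (3) and (6) give $|C||V'|\le(k+8\phi_u)n+h\rho/5$. By (5) and $2^t\ge t+1$,
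$$h\rho\le30\lambda B\,d^{-2^t}\le30B\phi_{t+1}.$$
- If $u>t+1$, then $|C|=s_u+2\phi_{u-1}-2\le k+(8+2d)\phi_u$ and $|V'|\le n$.

Since $\phi_u\le\ell$, each certification round also costs $O(B\ell\log n)$. The total is $O(r\epsilon^{-2}nd\,\ell\log n)$. If $r$ was initially reduced to $\lceil\log_2n\rceil$, then $d=O(k)$, so the stated bound holds for the original $r$ as well. ∎

## D Proof of Theorem 3

If $k>n/256$, then Finish$([n])$ is correct by Lemmas 6 and 7(a), and costs $O(\epsilon^{-2}nk\ell)$. Assume $k\le n/256$. Then $\sigma\ge16k$ and $\ell\ge4$, so $H\ge4k$.

Following AKP's notion of $\epsilon$-rank, let $R(a)=|\{v:\Delta_{va}>\eta\}|$.

**Lemma 8.** *Except with probability $(3+\log_2n)e^{-\ell}$, we have $2H\le|D|\le2qn$, and for each $h\in\{4k,8k,\dots,H\}$, fewer than $h/10$ members of $A_h$ have $R(a)>100\sigma H/h$.*

*Proof.* We first require that $|D|\le2qn$ and that $D$ contain at least $2H$ of the best $\lfloor\sigma\rfloor$ items. Both hold if $q=1$. If $q<1$, the expected number of these best items in $D$ is at least $8k\ell\ge8H$. Each requirement then fails with probability at most $e^{-\ell}$ by Chernoff's bounds. Condition on such a set $D$.

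By Hoeffding's inequality, a test against $v\prec a$ records a loss with probability at most $1/n$. A test against $v$ with $\Delta_{va}>\eta$ records a loss with probability at least $1-1/n$. The loss probability $\pi_a$ of a test therefore satisfies
$$R(a)/(2n)\le\pi_a\le\mathrm{rank}(a)/n.$$
Put $\omega=w\sigma/n$. Then $\omega\ge\log n$ and $\omega H\ge k\ell\log n\ge4\ell$.

Fix $2H$ members of $D$ of rank at most $\sigma$. Their total number of losses has mean at most $2H\omega$. It is therefore at most $4H\omega$, except with probability $e^{-2H\omega/3}\le e^{-\ell}$. In that case at least $H$ of them have at most $4\omega$ losses, and hence so does every member of $A_H$.

Now fix $h$. An item with $R(a)>100\sigma H/h$ has at least $50\omega H/h$ losses in expectation. It has at most $4\omega$ losses with probability at most $e^{-21\omega H/h}$. Tests for different items are independent, so the probability that $\lceil h/10\rceil$ such items all have at most $4\omega$ losses is at most
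$$\big(ne^{-21\omega H/h}\big)^{\lceil h/10\rceil}\le e^{-2\omega H}\le e^{-\ell}.$$
A union bound over the at most $\log_2n$ values of $h$ completes the proof. ∎

*Proof (of Theorem 3).* With probability at least $1-(4+2\log_2n)e^{-\ell}\ge1-\delta$, the conclusion of Lemma 8 holds and all probes are sound. Assume this.

**Correctness.** Every $Z_h$ contains $T$ by Lemma 6(b), so a call to Finish is correct. At scale $h$ we have $2f-2<h/10$. If $|A_h^+|\ge h/2$, then Lemma 6(a) gives more than $0.4h\ge k$ members of $A_h^+$ that are safe for $U_h$.

For $h=4k$ we have $f=1$, so all members of $A_h^+$ are safe and Lemma 5 applies. For $h>4k$, correctness follows from Lemma 7(b) with $s=k$ and $f=1$, and then Lemma 5.

**Query complexity.** The choice of $H$ gives $q\le32H/\sigma$. Round 1 thus runs
$$|D|w=O\big(n^2k\ell\log n/\sigma^2\big)=O(n\ell\log n)$$
tests, at a total cost of $O(\epsilon^{-2}n\ell\log^2n)$. By (2) and $H\le k\ell$, Round 2 costs $O(\epsilon^{-2}nk\ell\log n)$.

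For Round 3, consider a scale with $|A_h^+|<h/2$. By Lemma 6(c), every $v\in Z_h$ has $\Delta_{va}>\eta$ for more than $0.4h$ anchors. Since the matrix is the same as in Round 1, Lemma 8 shows that one of these anchors has $R(a)\le100\sigma H/h$. By (1), $\mathrm{rank}(v)\le R(a)$. Therefore
$$|Z_h|\le100\sigma H/h.$$
A call to Finish thus examines at most $10^4\sigma^2$ pairs. A call to Certify examines at most $h|Z_{h/2}|\le200\sigma H\le50\sigma^2$ pairs. Since $\sigma^2=nk$, Round 3 costs $O(\epsilon^{-2}nk\ell)$. Adding the three rounds proves the theorem. ∎
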